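\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Product Rate of Graph-Guided Fused Regularization\\ in High-Dimensional Spatiotemporal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on spatiotemporal predictors often involves far more coefficients than observations. The graph-guided fused estimators of Lin, Zeng and Zhang penalize the Euclidean norms of the row and column differences of a $t\times s$ coefficient matrix, and are known to be $\sqrt n$-consistent when $t$ and $s$ are fixed. We prove a finite-sample theorem for these estimators on every connected spatial graph. Up to logarithmic factors, $n\gtrsim KL$ observations give a squared error of $\sigma^2KL/n$ per task, where $K$ and $L$ measure the temporal and spatial complexity of the coefficients. For balanced blocks on a chain of locations, $KL$ is of the order of the number of blocks, and the rate is minimax optimal up to logarithms. For Gaussian predictors we also show that the fixed-dimensional limit law persists, in examples with as many as $\exp(o(n^{1/15}))$ coefficients. Lower bounds for all choices of the tuning parameters show that the product $KL$ is sharp on bounded-degree graphs in an explicit regime. They also show that both penalties and their group form are needed. On a $t\times t$ checkerboard with four blocks, the normalized squared error is $O(\log^5t)$, whereas it is at least of order $\sqrt t$ for entrywise total variation and of order $t$ for either group penalty alone.
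\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the multi-task matrix regression model
\begin{equation}\label{eq:model}
y_k^{(r)}=\langle X_k,\Theta^{(r)}\rangle+\varepsilon_k^{(r)},\qquad k\in[n],\ r\in[m],
\end{equation}
in which the predictors $X_k$ and the coefficients $\Theta^{(r)}$ are $t\times s$ matrices, indexed by time and location. Lin, Zeng and Zhang \cite{lzz} introduced the graph-guided group fused lasso (GGFL) for $m=1$, and MultiGGFL for general $m$. These estimators penalize the differences between consecutive rows, and between columns that are adjacent in a spatial graph. Their consistency theorem \cite[Theorem 1]{lzz} is of Knight--Fu type \cite{knightfu,hejny}. It says that if $t,s,m$ are fixed and the Gram operator has a positive definite limit, then $\sqrt n(\widehat\Theta-\Theta)$ converges in distribution to the minimizer of a random convex function $F_\infty$. This requires $n\ge ts$, and it gives the same order of error as least squares. The experiments in \cite{lzz}, however, have $ts=9000$ with $n\le1000$, and $ts=880$ with $n=50$.

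Finite-sample theory is available for two related families of penalties. The first is entrywise total variation. The regression bounds for graph total variation (GTV) in \cite{li} grow with the number of nonzero entrywise differences. In one dimension, polylogarithmically many Gaussian measurements per jump suffice when the jumps are well separated \cite{genzel}. In two dimensions this adaptivity is lost. For denoising an image with $N$ pixels and a bounded number of rectangular pieces, Chatterjee and Goswami \cite{cg} found a total squared error of order $N^{1/4}$, up to logarithms. Zhang \cite{zhang} recently obtained the sharp order $k^{3/4}N^{1/4}$ for $k$ pieces. Polylogarithmic errors are known for other denoising methods, based on mixed differences \cite{ortelli} or on optimal regression trees \cite{cgtree}.

The second family is convex biclustering \cite{cab}, which uses the same group penalties on rows and columns as GGFL. The bound of Chi et al.\ \cite{coco} concerns denoising with complete graphs, and on the scale of total squared error it is at least of order $t+s$. One might expect a cost of this size, since the row penalty alone leaves $s$ directions unpenalized and the column penalty alone leaves $t$. Moreover, in several models with simultaneous structure, a sum of norms is known to be essentially no better than its best summand \cite{oymak}.

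We show that the two penalties of GGFL are far stronger together than apart. Our contributions are the following.
\begin{itemize}
\item For sub-Gaussian predictors, noise of finite variance and any connected spatial graph, MultiGGFL has squared error $O(\sigma^2KL\,\ell^5/n)$ per task once $n\gtrsim KL\,\ell^5$ (Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}). Here $\ell$ is logarithmic in $mts$. For balanced patterns, $K$ is of the order of the number of time segments and $L$ is of the order of the length of the spatial boundary. The theorem also covers coefficients that are only approximately piecewise constant.
\item We bound the distance between $\sqrt n(\widehat\Theta-\Theta)$ and the minimizer of the same function $F_\infty$ as in \cite{lzz} (Theorem~\ref{thm:limit}). This carries the limit law into the regime $n\ll ts$.
\item We prove lower bounds that hold for all tuning parameters (Theorems~\ref{thm:lower} and~\ref{thm:sep}). They identify a regime in which the product rate is sharp, and give the separations in Table~\ref{tab:sep}.
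\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of the limiting value of $n\|\widehat\theta-\theta\|_F^2/\sigma^2$ under the best tuning, for a checkerboard with four blocks and $s=t$ (see Section~\ref{sec:sep}).}
\label{tab:sep}
\smallskip
\begin{tabular}{lcc}
\toprule
Fused penalties & Chain of locations & Square grid of locations\\
\midrule
Both group penalties (GGFL) & $\lesssim\log^5t$ & between $\sqrt t$ and $\sqrt t\log^5t$\\
Both entrywise penalties (GTV) & $\gtrsim\sqrt t$ & $\gtrsim t$\\
Temporal only, or spatial only & $\gtrsim t$ & $\gtrsim t$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is as follows. Near the true coefficient, the temporal penalty controls the rows of the error in a suitable orthonormal basis, with weight $\sqrt{i/t}$ on the $i$-th row. The spatial penalty likewise controls the $j$-th column with weight $\sqrt{j/s}$. We cut the transformed noise matrix along a line $j\approx\rho i$. On one side, row $i$ has about $\rho i$ entries, and on the other side, column $j$ has about $j/\rho$ entries. The norms of these pieces grow at the same rate as the weights, so each penalty absorbs one triangle. Our construction of the bases draws on signal-dependent Haar systems \cite{genzel}, spanning-tree wavelets \cite{sharpnack} and depth-first ordering \cite{dfs}. The comparison of objectives in Theorem~\ref{thm:limit} follows the first-order expansions of Bellec and Kuchibhotla \cite{bellec}.

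Section~\ref{sec:model} recalls the estimator and defines $K$ and $L$. Section~\ref{sec:multi} proves the multiscale inequalities, which Section~\ref{sec:cons} applies to consistency. Lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conc} lists what remains open.

\smallskip
\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, and $h_{\cdot j}$ for column $j$ of a matrix $h$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. For a convex function $V$, its directional derivative is $V'(\theta;h)=\max_{z\in\partial V(\theta)}\langle z,h\rangle$. In a weighted graph, $w(J)$ is the total weight of an edge set $J$, and $\partial U$ is the set of edges with exactly one endpoint in the vertex set $U$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameter $\nu$ of Assumption~\ref{as:design}.

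\section{Model Formulation}
\label{sec:model}

\subsection{The GGFL and MultiGGFL Estimators}

Let $t,s\ge2$, and let $\cG=([s],\cE,(w_e))$ be a connected graph with positive weights. We scale the weights so that $\cG$ has a spanning tree whose edges all have weight at least one. Chains and grids always carry unit weights. We write $d_w\ge1$ for the largest weighted degree. For $\theta\in\R^{t\times s}$ and $e=(j,j')$, put $\Delta_t^i\theta=\theta_{i\cdot}-\theta_{(i+1)\cdot}$ and $\Delta_g^e\theta=\theta_{\cdot j}-\theta_{\cdot j'}$, and define
\[
V_t(\theta)=\sum_{i=1}^{t-1}\|\Delta_t^i\theta\|_p,\qquad
V_g(\theta)=\sum_{e\in\cE}w_e\|\Delta_g^e\theta\|_q .
\]
Except in Section~\ref{sec:sep}, we take $p=q=2$, which is the choice made in the experiments of \cite{lzz}.

We write the four tuning parameters of \cite{lzz} as $\lambda_i=\sqrt n\,\gamma_i\ge0$, for $i\in\{1,2,t,g\}$. For a tensor $\Upsilon\in\R^{t\times s\times m}$ with slices $\Upsilon^{(r)}$ and fibers $\Upsilon_{[ij]}\in\R^m$, let
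\[
R(\Upsilon)=\sum_{r=1}^m\Big(\gamma_tV_t(\Upsilon^{(r)})+\gamma_gV_g(\Upsilon^{(r)})+\gamma_1\|\Upsilon^{(r)}\|_1\Big)+\gamma_2\sum_{i,j}\|\Upsilon_{[ij]}\| .
\]
With $\cX(\theta)=(\langle X_k,\theta\rangle)_{k\in[n]}$, the MultiGGFL estimator is
\begin{equation}\label{eq:est}
\widehat\Theta\in\operatorname*{arg\,min}_{\Upsilon}\ \frac12\sum_{r=1}^m\|y^{(r)}-\cX(\Upsilon^{(r)})\|^2+\sqrt n\,R(\Upsilon).
\end{equation}
GGFL is the case $m=1$, $\gamma_2=0$. The minimizer need not be unique, and our results hold for every minimizer.

\subsection{Temporal and Spatial Complexity}

The jump sets of a matrix $\theta$ are $J_t=\{i:\Delta_t^i\theta\ne0\}$ and $J_g=\{e:\Delta_g^e\theta\ne0\}$. The subgradients of $V_g$ at $\theta$ are the matrices
\begin{equation}\label{eq:subgrad}
z=\sum_{e\in\cE}w_e(\Delta_g^e)^*u_e,\qquad \|u_e\|\le1,\qquad u_e=\Delta_g^e\theta/\|\Delta_g^e\theta\|\ \text{ for }e\in J_g,
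\end{equation}
and those of $V_t$ have the analogous form. Let
\[
\kappa_t=\min_{z\in\partial V_t(\theta)}\|z\|,\qquad \kappa_g=\min_{z\in\partial V_g(\theta)}\|z\|
\]
be the rates of steepest descent of the two penalties at $\theta$. We define
\begin{equation}\label{eq:KL}
K(\theta)=1+|J_t|+\sqrt t\,\kappa_t,\qquad L(\theta)=1+w(J_g)+\sqrt s\,\kappa_g .
\end{equation}
On grids, these quantities are controlled by the lengths of the constant stretches, whatever the values of $\theta$. The interpolation argument below is familiar from the scalar case \cite{dalalyan,ortelli}.

\begin{proposition}\label{prop:grid}
Let $\cG$ be a $d$-dimensional grid. Cut each axis-parallel line at its edges in $J_g$, and let $\mathcal I$ be the family of resulting pieces that are not whole lines. Then $\kappa_g^2\le4d\sum_{I\in\mathcal I}|I|^{-1}$. If every piece has at least $a$ vertices, then $L(\theta)\le1+3ds/a$. Likewise, $K(\theta)\le1+3t/a$ if every constant time segment has length at least $a$.
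\end{proposition}

\begin{proof}
Orient each line, and attach a fictitious edge with $u_e=0$ at both of its ends. Along the line, interpolate $u_e$ linearly between the prescribed values. The line then contributes to $z$ a column of norm at most $2/|I|$ at each vertex of a piece $I\in\mathcal I$, and an uncut line contributes nothing. Each vertex lies on $d$ lines, so the Cauchy--Schwarz inequality gives the bound on $\kappa_g$. If all pieces have at least $a$ vertices, then $|J_g|\le|\mathcal I|\le ds/a$ and $\sqrt s\,\kappa_g\le2ds/a$. The temporal claim is the case $d=1$ applied to $\theta^\top$.
\end{proof}

Thus $K_0$ time segments of comparable length give $K(\theta)=O(K_0)$, and $L_0$ comparable intervals on a chain give $L(\theta)=O(L_0)$. On a square grid divided into $L_0$ rectangles with sides of order $\sqrt{s/L_0}$, we get $L(\theta)=O(\sqrt{sL_0})$.

\section{Multiscale Inequalities for the Fused Penalties}
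\label{sec:multi}

\subsection{A Basis Adapted to One Penalty}

Fix $\theta\in\R^{t\times s}$. In this subsection we drop the subscript $g$ and write $V'(h)=V_g'(\theta;h)$. With $u_e$ as in \eqref{eq:subgrad} and $b=2w(J)$, we have
\[
V'(h)=\Lambda(h)+\sum_{e\notin J}w_e\|\Delta^eh\|,\qquad
\Lambda(h)=\sum_{e\in J}w_e\langle u_e,\Delta^eh\rangle,
\]
and
\begin{equation}\label{eq:basic}
|\Lambda(h)|\le b\max_j\|h_{\cdot j}\|,\qquad V'(h)+\kappa\|h\|\ge0 .
\end{equation}
The linear term $\Lambda$ can cancel much of the variation of $h$. The first lemma confines this cancellation to a small set of vertices with a small boundary. As in flow diffusion \cite{flow}, we use an $\ell_1$-type term to keep the support of an auxiliary minimizer small.

\begin{lemma}\label{lem:local}
For every $a>0$ there is a set $U\subseteq[s]$ with $|U|\le a$ and $w(\partial U\setminus J)\le2b$ such that
\[
\frac12\sum_{e\notin J,\ e\cap U=\emptyset}w_e\|\Delta^eh\|\le V'(h)+\Big(\kappa+\frac b{\sqrt a}\Big)\|h\|
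\qquad\text{for all }h\in\R^{t\times s}.
\]
\end{lemma}

\begin{proof}
If $b=0$, take $U=\emptyset$. Otherwise let $\mu=b/a$ and $\chi(x)=\max\{x/2,x-1\}$, and consider
\[
\Phi(f)=\Lambda(f)+\sum_{e\notin J}w_e\,\chi(\|\Delta^ef\|)+\kappa\|f\|+\mu\sum_j\|f_{\cdot j}\|,\qquad f\in\R^{t\times s}.
\]
By \eqref{eq:basic}, $\Phi(f)\ge\mu\sum_j\|f_{\cdot j}\|-w(\cE)$, so $\Phi$ has a minimizer $f$. Put $U=\{j:f_{\cdot j}\ne0\}$.

Let $\mathcal S_x$ be the map that replaces each column $v$ by $(1-x/\|v\|)_+v$. On each column this is the proximal map of $x\|\cdot\|$. It therefore moves a column by at most $x$, and it increases neither the norm of a column nor the distance between two columns.

First compare $f$ with $\mathcal S_xf$ for small $x>0$. The term $\Lambda$ grows by at most $bx$, and no other term of $\Phi$ grows. The last sum drops by $\mu|U|x$. For $e\in\partial U\setminus J$, the norm $\|\Delta^ef\|$ drops by exactly $x$, so $\chi(\|\Delta^ef\|)$ drops by at least $x/2$. Minimality of $f$ gives
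\[
\tfrac12w(\partial U\setminus J)+\mu|U|\le b,
\]
which proves both size bounds.

Next compare $f$ with $f+xh$ as $x\downarrow0$. Put $c_e=1/2$ if $e\cap U=\emptyset$, and $c_e=1$ otherwise. In the first case $\Delta^ef=0$, and $\chi$ has slope $1/2$ near zero. In the second case we use that $\chi$ is $1$-Lipschitz. Hence, for all $h$,
\[
0\le\Lambda(h)+\sum_{e\notin J}c_ew_e\|\Delta^eh\|+\kappa\|h\|+\mu\sum_j\|h_{\cdot j}\| .
\]
Apply this to $\mathcal S_xh$, now for any $x>0$. Since $(y-x)_+\le y^2/(4x)$, we obtain
\[
0\le\Lambda(h)+\sum_{e\notin J}c_ew_e\|\Delta^eh\|+\kappa\|h\|+bx+\frac{\mu\|h\|^2}{4x}.
\]
For $h\neq0$ and $x=\|h\|/(2\sqrt a)$, the last two terms add up to $b\|h\|/\sqrt a$. Rearranging gives the claim.
\end{proof}

Using Lemma~\ref{lem:local} at all dyadic scales produces a basis with square-root weights.

\begin{lemma}\label{lem:basis}
There is an orthonormal basis $\psi_1,\dots,\psi_s$ of $\R^s$, depending on $\cG$ and $\theta$, such that for all $\ell\ge\log(es)$ and all $h\in\R^{t\times s}$,
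\[
\sum_{j=1}^s\sqrt{j+\ell}\,\|h\psi_j\|\le C_1\ell^{5/2}\Big(\sqrt s\,V'(h)+L(\theta)\|h\|\Big).
\]
The constant $C_1$ is absolute.
\end{lemma}

\begin{proof}
The expression in parentheses equals
\[
W:=\sqrt s\,\big(V'(h)+\kappa\|h\|\big)+\big(1+w(J)\big)\|h\|,
\]
and both summands are nonnegative by \eqref{eq:basic}. Let $\bar k=\lceil\log_2s\rceil\le C\ell$.

\emph{Step 1: cells.} For $0\le k<\bar k$, let $U_k$ be the set given by Lemma~\ref{lem:local} with $a=2^k$, and let $U_{\bar k}=[s]$. The \emph{level} of a vertex is the least $k$ for which it lies in $U_k$. At most $2^k$ vertices have level $k$.

Take a spanning tree with weights at least one, and delete its edges that lie in $J$ or in some $\partial U_k$. Call the remaining subtrees \emph{cells}. Their number $Q$ satisfies
\[
Q\le1+w(J)+2b\bar k\le C\ell\,(1+w(J)).
\]
All vertices of a cell have the same level, and a cell of level $0$ is a single vertex. For $k\ge1$, let $T_k$ be the sum of $\|\Delta^eh\|$ over the edges of all cells of level $k$. These edges lie outside $J$ and do not meet $U_{k-1}$. Lemma~\ref{lem:local} and the inequality $2^k\le2s$ give
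\begin{equation}\label{eq:Tk}
T_k\le2\big(V'(h)+\kappa\|h\|\big)+2b\,2^{-(k-1)/2}\|h\|\le C\,2^{-k/2}W .
\end{equation}

\emph{Step 2: Haar vectors.} Order the vertices of each cell by their first visit in a depth-first traversal. The traversal uses each edge twice. So the variation of $h$ along this order, meaning the sum of the distances between consecutive columns, is at most twice its variation over the edges of the cell.

Bisect each ordered cell recursively, splitting every interval $I$ with $|I|\ge2$ into intervals $I_1,I_2$ of sizes $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$. For each such $I$, set
\[
\psi_I=\sqrt{\frac{|I_1||I_2|}{|I|}}\Big(\frac{\mathbf 1_{I_1}}{|I_1|}-\frac{\mathbf 1_{I_2}}{|I_2|}\Big),\qquad \omega_I=\frac{2^k}{|I|},
\]
where $k$ is the level of the cell. The vectors $\psi_I$ and the $Q$ normalized indicators of the cells form an orthonormal basis of $\R^s$.

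The norm $\|h\psi_I\|$ is at most $\frac12\sqrt{|I|}$ times the variation of $h$ along $I$. Intervals at the same depth of the recursion are disjoint, and splitting occurs at no more than $\bar k$ depths. Hence the sum of $|I|^{-1/2}\|h\psi_I\|$ over the intervals of level $k$ is at most $\bar kT_k$. By \eqref{eq:Tk},
\begin{equation}\label{eq:omega}
\sum_I\sqrt{\omega_I}\,\|h\psi_I\|\le\bar k\sum_{k=1}^{\bar k}2^{k/2}T_k\le C\ell^2W .
\end{equation}

\emph{Step 3: ordering.} Each half of an interval $I$ has size at most $2|I|/3$. So for any $y>0$, the intervals with size in $[y,3y/2)$ are pairwise disjoint, and at most $2^k/y$ of them have level $k$. Summing a geometric series, at most $3\cdot2^k/y$ intervals of level $k$ have size at least $y$. It follows that $\#\{I:\omega_I\le x\}\le3\bar kx$ for all $x>0$.

List the cell indicators first, and then the vectors $\psi_I$ in increasing order of $\omega_I$. The vector $\psi_{Q+i}$ has weight $\omega_I\ge i/(3\bar k)$, so \eqref{eq:omega} yields
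\[
\sum_{i\ge1}\sqrt i\,\|h\psi_{Q+i}\|\le C\ell^{5/2}W .
\]
Put $Q'=Q+\lceil\ell\rceil$. If $j=Q+i$ with $i\ge Q'$, then $j+\ell\le2i$, and the last display covers these indices. There are at most $2Q'$ other indices, and each has $j+\ell\le2Q'$. By the Cauchy--Schwarz inequality and $\sum_j\|h\psi_j\|^2=\|h\|^2$, they contribute at most $2Q'\|h\|\le C\ell W$.
\end{proof}

\subsection{Combining the Two Penalties}

Let $(\varphi_i)$ and $(\psi_j)$ be orthonormal bases of $\R^t$ and $\R^s$. For $\rho>0$ and $\ell\ge\log(e(t+s))$, define the norm
\begin{equation}\label{eq:N}
N(h)=\sqrt\rho\sum_{i=1}^t\sqrt{i+\ell}\,\|h^\top\varphi_i\|+\frac1{\sqrt\rho}\sum_{j=1}^s\sqrt{j+\ell}\,\|h\psi_j\| .
\end{equation}
Note that $N(h)\ge\sqrt\ell\,\|h\|$. The next lemma shows that $N$ dominates the noise with no further dimensional factor.

\begin{lemma}\label{lem:noise}
Let $G$ be a random $t\times s$ matrix with $\E e^{\langle G,h\rangle}\le e^{v^2\|h\|^2/2}$ for all $h$. For each $x\ge1$, with probability at least $1-(t+s)e^{-x\ell}$,
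\[
|\langle G,h\rangle|\le\sqrt{3x}\,v\,N(h)\qquad\text{for all }h .
\]
Consequently, $\E\sup_{N(h)\le1}\langle G,h\rangle\le Cv$.
\end{lemma}

\begin{proof}
Put $g_{ij}=\varphi_i^\top G\psi_j$. Assign the entry $(i,j)$ to row $i$ if $j+\ell\le\rho(i+\ell)$, and to column $j$ otherwise. This divides the entries into at most $t+s$ nonempty groups. Each group is an initial segment of its row or column. Hence its size $D$ satisfies $D+\ell\le\rho(i+\ell)$ for the group of row $i$, and $D+\ell\le(j+\ell)/\rho$ for the group of column $j$.

By \cite{hkz}, a vector in $\R^D$ with the assumed moment generating function bound has squared norm at most $v^2(D+2\sqrt{Du}+2u)\le3v^2(D+u)$, except with probability $e^{-u}$. Take $u=x\ell$ and a union bound over the groups. Then each group of the $g_{ij}$ has norm at most $\sqrt{3x}\,v\sqrt{D+\ell}$. The first claim follows by applying the Cauchy--Schwarz inequality within each group to $\langle G,h\rangle=\sum_{i,j}g_{ij}\,\varphi_i^\top h\psi_j$. The failure probability is at most $e^{1-x}$, and integration gives the second claim.
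\end{proof}

\section{Consistency Analysis}
\label{sec:cons}

As in \cite{lzz}, the noise needs only second moments and may be correlated across tasks. The condition on the empirical Gram operator in \cite{lzz} is replaced by a condition on the population, which allows $n<ts$.

\begin{assumption}\label{as:noise}
The vectors $\varepsilon_k=(\varepsilon_k^{(r)})_{r\in[m]}$ are i.i.d.\ and independent of the predictors. They have mean zero and a covariance matrix $\Sigma_\varepsilon$ whose diagonal entries are at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:design}
The predictors $X_k$ are i.i.d.\ and centered, with covariance operator $\cM$. For some $\nu\ge1$, we have $\nu^{-2}I\preceq\cM\preceq\nu^2I$ and $\E e^{\langle X_k,h\rangle}\le e^{\nu^2\langle h,\cM h\rangle/2}$ for all $h$.
\end{assumption}

Fix $\delta\in(0,1)$ and put
\[
\ell=\log\frac{4mts}\delta,\qquad \pi_n=\mathbb P\Big(\max_r\|\varepsilon^{(r)}\|^2>2n\sigma^2\Big).
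\]
For fixed $m$ and a fixed noise law, $\pi_n\to0$ by the law of large numbers. For Gaussian noise, $\pi_n\le me^{-n/8}$. We also write
\[
\|h\|_n^2=\tfrac1n\|\cX(h)\|^2,\quad \|h\|_\cM^2=\langle h,\cM h\rangle,\quad \Xi_n^{(r)}=\tfrac1{\sqrt n}\cX^*\varepsilon^{(r)},\quad \widehat\zeta=\sqrt n(\widehat\Theta-\Theta).
\]

\subsection{Finite-Sample Error Bound}

Let $\Theta_\circ$ be any deterministic tensor. It serves as a piecewise constant approximation of $\Theta$, and $\Theta_\circ=\Theta$ is the main case. Let $K\ge\max_rK(\Theta_\circ^{(r)})$ and $L\ge\max_rL(\Theta_\circ^{(r)})$, and let $S$ be the largest number of nonzero entries in a slice of $\Theta$. Define
\begin{equation}\label{eq:BA}
B=\frac{\gamma_tK}{\sqrt t}+\frac{\gamma_gL}{\sqrt s}+(\gamma_1+\gamma_2)\sqrt S,\qquad
A=\max_r\,(\lambda_tV_t+\lambda_gV_g)\big(\Theta^{(r)}-\Theta_\circ^{(r)}\big).
\end{equation}
In the following theorem, the lower bound on the tuning parameters involves only the product $\gamma_t\gamma_g$.

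\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:noise} and~\ref{as:design}, there are constants $C_0$ and $C$, depending only on $\nu$, with the following property. If
\begin{equation}\label{eq:cond}
\gamma_t\gamma_g\ge C_0\,\sigma^2\ell^5\sqrt{ts}\qquad\text{and}\qquad n\sigma^2\ge C_0(B^2+A),
\end{equation}
then, with probability at least $1-\delta-\pi_n$,
\[
\max_{r\in[m]}\|\widehat\Theta^{(r)}-\Theta^{(r)}\|^2\le C\,\frac{B^2+A}n .
\]
\end{theorem}

\begin{proof}
Fix a task $r$, and write $\theta=\Theta^{(r)}$, $\theta_\circ=\Theta_\circ^{(r)}$ and $\zeta=\widehat\zeta^{(r)}$.

\emph{Step 1: the penalty.} Define $\gamma,\rho>0$ by $\gamma_t=\gamma\sqrt{\rho t}$ and $\gamma_g=\gamma\sqrt{s/\rho}$. Then $\gamma^2=\gamma_t\gamma_g/\sqrt{ts}\ge C_0\sigma^2\ell^5$. Let $(\psi_j)$ be the basis of Lemma~\ref{lem:basis} for $\theta_\circ$ and $\cG$. Let $(\varphi_i)$ be the basis for $\theta_\circ^\top$ and the chain on $[t]$. Let $N_r$ be the corresponding norm \eqref{eq:N}, which is deterministic. Two applications of Lemma~\ref{lem:basis} give, if $C_0\ge(6\nu^2C_1)^2$,
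\begin{equation}\label{eq:pen}
6\nu^2\sigma N_r(h)\le\frac{\gamma N_r(h)}{C_1\ell^{5/2}}\le\gamma_tV_t'(\theta_\circ;h)+\gamma_gV_g'(\theta_\circ;h)+\Big(\frac{\gamma_tK}{\sqrt t}+\frac{\gamma_gL}{\sqrt s}\Big)\|h\| .
\end{equation}

\emph{Step 2: the noise.} Condition on noise vectors with $\max_r\|\varepsilon^{(r)}\|^2\le2n\sigma^2$. Then $\Xi_n^{(r)}$ satisfies the hypothesis of Lemma~\ref{lem:noise} with $v^2=2\nu^4\sigma^2$. Except with probability $(t+s)e^{-\ell}$,
\begin{equation}\label{eq:noise}
|\langle\Xi_n^{(r)},h\rangle|\le3\nu^2\sigma N_r(h)\qquad\text{for all }h .
\end{equation}

\emph{Step 3: the design.} We use the matrix deviation inequality of \cite{liaw}. Let $Z$ have $n$ independent isotropic sub-Gaussian rows, let $T$ be a bounded symmetric set, and let $g$ be a standard Gaussian vector. Then, with probability at least $1-2e^{-u^2}$,
\[
\sup_{x\in T}\big|\|Zx\|-\sqrt n\|x\|\big|\le C\Big(\E\sup_{x\in T}\langle g,x\rangle+u\sup_{x\in T}\|x\|\Big),
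\]
where $C$ depends only on the sub-Gaussian constant. Take the rows $\cM^{-1/2}X_k$, the set $T=\{\cM^{1/2}h:N_r(h)\le1\}$ and $u=\sqrt\ell$. The expectation is at most $C$ by Lemma~\ref{lem:noise}, and $T$ has radius at most $\nu/\sqrt\ell$. So, except with probability $2e^{-\ell}$,
\begin{equation}\label{eq:design}
\big|\|h\|_n-\|h\|_\cM\big|\le CN_r(h)/\sqrt n\qquad\text{for all }h .
\end{equation}
Since $t+s\le ts$, the inequalities \eqref{eq:noise} and \eqref{eq:design} hold for all tasks with probability at least $1-\delta/2-\pi_n$. We work on this event.

\emph{Step 4: the error.} Compare $\widehat\Theta$ in \eqref{eq:est} with the tensor obtained by replacing only its $r$-th slice by $\theta$. When the other slices are fixed, each $\ell_1$ term and each cross-task term is a nondecreasing $1$-Lipschitz function of the absolute value of one entry. Passing from $\theta$ to $\widehat\Theta^{(r)}$ therefore lowers this part of the objective by at most $(\gamma_1+\gamma_2)\sqrt S\|\zeta\|$. For $V=V_t$ or $V=V_g$, the triangle inequality and convexity give
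\[
V(\theta+h)-V(\theta)\ge V'(\theta_\circ;h)-2V(\theta-\theta_\circ).
\]
Optimality of $\widehat\Theta$ now implies
\[
\tfrac12\|\zeta\|_n^2-\langle\Xi_n^{(r)},\zeta\rangle+\gamma_tV_t'(\theta_\circ;\zeta)+\gamma_gV_g'(\theta_\circ;\zeta)\le(\gamma_1+\gamma_2)\sqrt S\|\zeta\|+2A .
\]
Inserting \eqref{eq:pen} and \eqref{eq:noise}, we get
\begin{equation}\label{eq:cone}
\tfrac12\|\zeta\|_n^2+3\nu^2\sigma N_r(\zeta)\le B\|\zeta\|+2A .
\end{equation}
By \eqref{eq:design} and \eqref{eq:cone},
\[
\frac{\|\zeta\|}\nu\le\|\zeta\|_n+\frac{CN_r(\zeta)}{\sqrt n}\le\sqrt{2B\|\zeta\|+4A}+C\,\frac{B\|\zeta\|+A}{\sigma\sqrt n}.
\]
By \eqref{eq:cond}, the last term is at most $CC_0^{-1/2}(\|\zeta\|+\sqrt A)$. For $C_0$ large this gives $\|\zeta\|\le C(\sqrt{B\|\zeta\|}+\sqrt A)$, and hence $\|\zeta\|^2\le C(B^2+A)$.
\end{proof}

Balancing the first two terms of $B$ gives the product rate.

\begin{corollary}\label{cor:rate}
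Let Assumptions~\ref{as:noise} and~\ref{as:design} hold, and let $K(\Theta^{(r)})\le K$ and $L(\Theta^{(r)})\le L$ for all $r$. Choose
\[
\gamma_t^2=C_0\sigma^2\ell^5\,\frac{tL}K,\qquad \gamma_g^2=C_0\sigma^2\ell^5\,\frac{sK}L,\qquad (\gamma_1+\gamma_2)^2S\le\sigma^2\ell^5KL .
\]
If $n\ge C\ell^5KL$, then with probability at least $1-\delta-\pi_n$,
\[
\max_{r\in[m]}\|\widehat\Theta^{(r)}-\Theta^{(r)}\|^2\le C\,\frac{\sigma^2KL\,\ell^5}n .
\]
\end{corollary}

\begin{proof}
Take $\Theta_\circ=\Theta$ in Theorem~\ref{thm:rate}. Then $A=0$ and $B^2\le C\sigma^2\ell^5KL$.
\end{proof}

\begin{remark}[Minimax optimality on a chain]
Let $\cG$ be a chain, and let each slice be constant on an unknown $K_0\times L_0$ array of blocks with sides of order $t/K_0$ and $s/L_0$. By Proposition~\ref{prop:grid}, the bound is $O(\sigma^2K_0L_0\ell^5/n)$. If the blocks were known, the problem would be a linear regression with $K_0L_0$ free parameters per task, whose minimax rate under Gaussian noise is $\sigma^2K_0L_0/n$. The error and the sample size are therefore both optimal up to the factor $\ell^5$.
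\end{remark}

\subsection{The Limit Law in High Dimension}

Let $\Xi$ be a centered Gaussian tensor with
\[
\operatorname{Cov}\big(\langle\Xi^{(r)},h\rangle,\langle\Xi^{(r')},h'\rangle\big)=(\Sigma_\varepsilon)_{rr'}\langle h,\cM h'\rangle .
\]
The limiting objective of \cite[Theorem 1]{lzz}, with its parameters $\lambda_{i,0}$ set equal to $\gamma_i$, can be written as
\begin{equation}\label{eq:Finf}
F_\infty(\zeta)=\sum_{r=1}^m\Big(\tfrac12\|\zeta^{(r)}\|_\cM^2-\langle\Xi^{(r)},\zeta^{(r)}\rangle\Big)+R'(\Theta;\zeta).
\end{equation}
Let $\overline\zeta$ be its unique minimizer.

Because $F_\infty$ uses the directional derivative of the penalty, its accuracy depends on the sizes of the jumps. Let $\beta_t$, $\beta_g$ and $\beta_1$ be the smallest nonzero values of $\|\Delta_t^i\Theta^{(r)}\|$, $\|\Delta_g^e\Theta^{(r)}\|$ and $|\Theta_{ij}^{(r)}|$, respectively, with $\min\emptyset=\infty$. Put
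\[
\eta=\frac{\gamma_t}{\beta_t}+\frac{d_w\gamma_g}{\beta_g}+\frac{\gamma_1+\gamma_2}{\beta_1},\qquad
\widehat\Sigma=\frac1n\sum_{k=1}^n\varepsilon_k\varepsilon_k^\top,\qquad
\tau=\big\|\widehat\Sigma^{1/2}-\Sigma_\varepsilon^{1/2}\big\|_{\mathrm{op}} .
\]

\begin{theorem}\label{thm:limit}
Let the conditions of Theorem~\ref{thm:rate} hold with $\Theta_\circ=\Theta$, and let the predictors be Gaussian. Then $\Xi$ can be coupled with the data so that, with probability at least $1-\delta-\pi_n$,
\[
\big\|\sqrt n(\widehat\Theta-\Theta)-\overline\zeta\big\|^2\le CmB^2\Big(\frac B{\sigma\sqrt n}+\frac\eta{\sqrt n}+\frac\tau\sigma\Big).
\]
For non-Gaussian predictors, the bound holds without the term $\tau/\sigma$ if $\Xi$ is replaced by $\Xi_n$ in \eqref{eq:Finf}.
\end{theorem}

\begin{proof}
\emph{Step 1: the coupling.} For Gaussian predictors, the conditional law of $\Xi_n$ given the noise is centered Gaussian with covariance $\widehat\Sigma\otimes\cM$. Enlarging the probability space if needed, we can write $\Xi_n^{(r)}=\sum_{r'}(\widehat\Sigma^{1/2})_{rr'}Y^{(r')}$, where the $Y^{(r')}$ are i.i.d.\ $\mathcal N(0,\cM)$ and independent of the noise. Set $\Xi^{(r)}=\sum_{r'}(\Sigma_\varepsilon^{1/2})_{rr'}Y^{(r')}$.

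Apply Lemma~\ref{lem:noise} to $\Xi^{(r)}$ with $v=\nu\sigma$. Apply it also, conditionally on the noise, to $\Xi_n^{(r)}-\Xi^{(r)}$ with $v=\nu\tau$. Except with probability $\delta/2$, for all $r$ and $h$,
\begin{equation}\label{eq:couple}
|\langle\Xi^{(r)},h\rangle|\le3\nu^2\sigma N_r(h),\qquad |\langle\Xi_n^{(r)}-\Xi^{(r)},h\rangle|\le C\tau N_r(h).
\end{equation}
If $\Xi$ is replaced by $\Xi_n$, then \eqref{eq:couple} holds with $0$ in place of $\tau$, by \eqref{eq:noise}. We work on the event where \eqref{eq:noise}, \eqref{eq:design} and \eqref{eq:couple} hold.

\emph{Step 2: the size of the two minimizers.} Compare $\overline\zeta$ with the tensor obtained by setting its $r$-th slice to zero. In $R'(\Theta;\cdot)$, the cross-task term at $(i,j)$ is $\gamma_2\|\zeta_{[ij]}\|$ if $\Theta_{[ij]}=0$, and $\gamma_2\langle\Theta_{[ij]},\zeta_{[ij]}\rangle/\|\Theta_{[ij]}\|$ otherwise. So restoring the slice lowers the $\ell_1$ and cross-task terms by at most $(\gamma_1+\gamma_2)\sqrt S\|\overline\zeta^{(r)}\|$. By \eqref{eq:pen} and the first part of \eqref{eq:couple},
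\begin{equation}\label{eq:conebar}
\tfrac12\|\overline\zeta^{(r)}\|_\cM^2+3\nu^2\sigma N_r(\overline\zeta^{(r)})\le B\|\overline\zeta^{(r)}\| .
\end{equation}
Together with Theorem~\ref{thm:rate} and \eqref{eq:cone}, this shows that both $h=\widehat\zeta^{(r)}$ and $h=\overline\zeta^{(r)}$ satisfy $\|h\|\le CB$ and $N_r(h)\le CB^2/\sigma$. For these $h$, the bounds \eqref{eq:design}, \eqref{eq:couple} and $B\le C\sigma\sqrt n$ give
\begin{equation}\label{eq:smooth}
\big|\|h\|_n^2-\|h\|_\cM^2\big|+|\langle\Xi_n^{(r)}-\Xi^{(r)},h\rangle|\le CB^2\Big(\frac B{\sigma\sqrt n}+\frac\tau\sigma\Big).
\end{equation}

\emph{Step 3: the remainder of the penalty.} Let $R_n(\zeta)=\sqrt n\,\big(R(\Theta+\zeta/\sqrt n)-R(\Theta)\big)$. For vectors $v\ne0$ and $x$, the inequality $2\|v\|\|v+x\|\le\|v\|^2+\|v+x\|^2$ and convexity give
\[
0\le\|v+x\|-\|v\|-\frac{\langle v,x\rangle}{\|v\|}\le\frac{\|x\|^2}{2\|v\|}.
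\]
Terms with $v=0$ are the same in $R_n$ and in $R'(\Theta;\cdot)$. Also $\sum_i\|\Delta_t^ih\|^2\le4\|h\|^2$ and $\sum_ew_e\|\Delta_g^eh\|^2\le2d_w\|h\|^2$. Therefore
\begin{equation}\label{eq:rem}
0\le R_n(\zeta)-R'(\Theta;\zeta)\le2\eta\|\zeta\|^2/\sqrt n .
\end{equation}

\emph{Step 4: comparison.} The tensor $\widehat\zeta$ minimizes
\[
F_n(\zeta)=\sum_r\Big(\tfrac12\|\zeta^{(r)}\|_n^2-\langle\Xi_n^{(r)},\zeta^{(r)}\rangle\Big)+R_n(\zeta).
\]
Strong convexity of $F_\infty$ and the inequality $F_n(\widehat\zeta)\le F_n(\overline\zeta)$ yield
\[
\frac{\|\widehat\zeta-\overline\zeta\|^2}{2\nu^2}\le F_\infty(\widehat\zeta)-F_\infty(\overline\zeta)\le(F_\infty-F_n)(\widehat\zeta)+(F_n-F_\infty)(\overline\zeta).
\]
The theorem follows by summing \eqref{eq:smooth} over the tasks, and by using \eqref{eq:rem} with $\|\overline\zeta\|^2\le CmB^2$.
\end{proof}

As an illustration, we observe a fixed pattern at increasing resolution.

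\begin{corollary}\label{cor:limit}
Let Assumptions~\ref{as:noise} and~\ref{as:design} hold with Gaussian predictors. Fix $m$, $\nu$ and a noise law with finite fourth moments and nonsingular $\Sigma_\varepsilon$. Let $s=t$ grow with $n$, and let $\cG$ be a chain or a square grid. Divide time into a fixed number of equal intervals, and space into a fixed number of equal intervals or squares. Let $\Theta\neq0$ take fixed values on the resulting blocks. Tune as in Corollary~\ref{cor:rate} with $\delta=1/n$ and $K\asymp1$, taking $L\asymp1$ on the chain and $L\asymp\sqrt s$ on the grid. If $\ell^{15}L^3=o(n)$, then
\[
\big\|\sqrt n(\widehat\Theta-\Theta)-\operatorname*{arg\,min}F_\infty\big\|\to0\qquad\text{in probability}.
\]
On the chain, it suffices that $\log t=o(n^{1/15})$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:grid} allows these choices of $K$ and $L$. We have $\beta_t,\beta_g\gtrsim\sqrt t$ and $\beta_1\gtrsim1$, so $B$ and $\eta$ are both $O(\ell^{5/2}\sqrt L)$. The moment assumptions give $\tau=O_P(n^{-1/2})$ and $\pi_n\to0$. The bound in Theorem~\ref{thm:limit} is thus $O_P(\sqrt{\ell^{15}L^3/n})$.
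\end{proof}

\begin{remark}[Small tuning parameters and fixed dimension]
The first condition in \eqref{eq:cond} can be dropped from both theorems if $B$ is increased by $6\nu^2\sigma\sqrt{ts+\ell}$. To see this, use $N_r(h)=\sqrt{ts+\ell}\,\|h\|$ in the proofs. Lemma~\ref{lem:noise} then holds with all entries in one group, and the outer inequality of \eqref{eq:pen}, with the enlarged constant, follows from \eqref{eq:basic}. For fixed $t,s,m$, the central limit theorem for $\Xi_n$ and the continuity of $\overline\zeta$ in $\Xi$ and the $\gamma_i$ then recover the limit in \cite[Theorem 1]{lzz}, for $p=q=2$ and our random designs.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

We now take $m=1$, $\cM=I$ and $\Sigma_\varepsilon=\sigma^2$, and write $\theta$ for the coefficient matrix. The cross-task term is then part of the $\ell_1$ term, so we set $\gamma_2=0$. We bound the size of the limit,
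\[
\cR=\E\|\overline\zeta\|,
\]
from below for all deterministic tuning parameters. When $\theta$ and the $\gamma_i$ are fixed, \cite[Theorem 1]{lzz} and Fatou's lemma give $\liminf_n\sqrt n\,\E\|\widehat\theta-\theta\|\ge\cR$. Moreover, $\overline\zeta$ is the image of $\Xi$ under a proximal map, which is $1$-Lipschitz. So $\|\overline\zeta\|$ has Gaussian tails of scale $\sigma$ around $\cR$.

The optimality condition for \eqref{eq:Finf} and the subadditivity of $R'(\theta;\cdot)$ give $\langle\Xi-\overline\zeta,h\rangle\le R'(\theta;h)$ for all $h$. Hence, for any $p,q\in\{1,2\}$ and any possibly random matrix $h$ with $\|h\|\le H$ for a constant $H$,
\begin{equation}\label{eq:test}
H\,\cR\ge\E\langle\Xi,h\rangle-\E R'(\theta;h).
\end{equation}

\subsection{Sharpness of the Product Rate}

\begin{theorem}\label{thm:lower}
Let $p=q=2$, and suppose that $\gamma_1=0$ or that $\theta$ has no zero entry. There is $c>0$, depending only on $d_w$, such that for all $\gamma_t,\gamma_g\ge0$,
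\[
\cR^2\ge c\,\sigma^2\min\big\{\sqrt{ts}\,\kappa_t\kappa_g,\ t\kappa_g^2\big\}.
\]
If $\cG$ is a chain, then $\cR^2\ge c\,\sigma^2\sqrt{ts}\,\kappa_t\kappa_g$.
\end{theorem}

\begin{proof}
We may assume $\kappa_t\kappa_g>0$.

\emph{Step 1: the biases do not cancel.} Let $z$ be the element of least norm in $\partial V_t(\theta)$, so that $V_t'(\theta;-z)=-\kappa_t^2$. For $x>0$, let $\theta_x$ minimize $\frac12\|\cdot-\,\theta\|^2+xV_t(\cdot)$, and put $z_x=(\theta-\theta_x)/x\in\partial V_t(\theta_x)$. Monotonicity of the subdifferential gives $\|z_x\|\le\|z\|$. As $x\downarrow0$, every limit point of $z_x$ therefore lies in $\partial V_t(\theta)$ and equals $z$. Thus $\theta_x=\theta-xz+o(x)$.

Next, $\theta_x=P\theta$ for a doubly stochastic matrix $P$. To see this, replace each norm in $V_t$ by $(\|\cdot\|^2+\iota)^{1/2}$ with $\iota>0$. The minimizer $f$ of the smoothed problem solves $(I+\mathcal L)f=\theta$, where $\mathcal L$ is a graph Laplacian with positive weights. The matrix $(I+\mathcal L)^{-1}$ is doubly stochastic, and the claim follows by compactness as $\iota\downarrow0$.

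A doubly stochastic matrix is a contraction in $\ell_1$ and in $\ell_2$. Hence $V_g(\theta_x)\le V_g(\theta)$ and $\|\theta_x\|_1\le\|\theta\|_1$. Both of these Lipschitz functions thus have nonpositive derivative at $\theta$ in the direction $-z$, and $R'(\theta;-z)\le-\gamma_t\kappa_t^2$. Apply \eqref{eq:test} with $h=-z$, and repeat the argument with rows and columns exchanged. This gives
\begin{equation}\label{eq:bias}
\cR\ge\gamma_t\kappa_t,\qquad \cR\ge\gamma_g\kappa_g .
\end{equation}

\emph{Step 2: small parameters leave noise.} For $M\in[t]$, divide $[t]$ into $M$ intervals of length at least $t/(2M)$. For $i$ in the interval $I$, set
\begin{equation}\label{eq:h}
h_{ij}=|I|^{-1/2}\operatorname{sgn}\Big(\sum_{i'\in I}\Xi_{i'j}\Big).
\end{equation}
Then $\|h\|=\sqrt{Ms}$ and $\E\langle\Xi,h\rangle=\sigma\sqrt{2/\pi}\,Ms$. The rows of $h$ have norm at most $\sqrt{2Ms/t}$, and its columns have norm $\sqrt M$. So
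\[
V_t'(\theta;h)\le V_t(h)\le2(M-1)\sqrt{2Ms/t},\qquad V_g'(\theta;h)\le V_g(h)\le d_ws\sqrt M .
\]
The $\ell_1$ term of $R'(\theta;h)$ is absent or linear in $h$, and so has mean zero. Substitute these facts and \eqref{eq:bias} into \eqref{eq:test}, and divide by $Ms$:
\begin{equation}\label{eq:three}
\sigma\sqrt{2/\pi}\le\cR\bigg(\frac1{\sqrt{Ms}}+\frac{\sqrt{8M}}{\kappa_t\sqrt{ts}}+\frac{d_w}{\kappa_g\sqrt M}\bigg).
\end{equation}

\emph{Step 3: the choice of $M$.} By \eqref{eq:subgrad}, $\kappa_g\le d_w\sqrt s$, so the first term in parentheses is at most the third. For $i\in J_t$, the first $i$ rows of any subgradient of $V_t$ add up to a unit vector, so $\kappa_t\ge1/\sqrt t$. Hence $y:=\sqrt{ts}\,\kappa_t/\kappa_g\ge1/d_w$. Take $M=\min\{t,\lceil y\rceil\}$, which satisfies $\min\{t,y\}\le M\le(1+d_w)y$. Each term in parentheses in \eqref{eq:three} is then at most $\min\{\sqrt{ts}\,\kappa_t\kappa_g,t\kappa_g^2\}^{-1/2}$ times a constant depending on $d_w$. This proves the first claim.

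On a chain we may exchange time and space, which gives the same bound with $s\kappa_t^2$ in place of $t\kappa_g^2$. The geometric mean of these two numbers is $\sqrt{ts}\,\kappa_t\kappa_g$, so one of them is at least this large.
\end{proof}

\begin{remark}[When the bounds match]\label{rem:match}
Every $z\in\partial V_t(\theta)$ satisfies $\langle z,\theta\rangle=V_t(\theta)$. Thus $\kappa_t\ge V_t(\theta)/\|\theta\|$, and likewise $\kappa_g\ge V_g(\theta)/\|\theta\|$. Suppose that $\theta$ has jumps of both kinds, and that they are not small compared with a typical row or column, that is, $\beta_t\gtrsim\|\theta\|/\sqrt t$ and $\beta_g\gtrsim\|\theta\|/\sqrt s$. Then $K(\theta)\asymp\sqrt t\,\kappa_t$ and $L(\theta)\asymp\sqrt s\,\kappa_g$, and Theorem~\ref{thm:lower} becomes
\[
\cR^2\gtrsim\sigma^2\min\{KL,\ tL^2/s\},\qquad K=K(\theta),\quad L=L(\theta).
\]
For each such $\theta$ covered by Theorem~\ref{thm:lower}, Corollary~\ref{cor:rate} is therefore sharp up to $\ell^5$ on a chain. The same holds on every graph of bounded weighted degree when $K/t\lesssim L/s$. For a regular partition of a square grid, this condition says that the time segments are at least of the order of the side of a spatial block.
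\end{remark}

\subsection{Comparison with Entrywise and Single Penalties}
\label{sec:sep}

As noted in \cite[Remark 1]{lzz}, the choice $p=q=1$ is a GTV estimator. We compare the choices on one signal. Let $s=t\ge4$, and let $\cG$ be a chain of even length or a square grid of even side. Let $\xi_j=1$ on the left half of $\cG$ and $\xi_j=-1$ on the right half. The checkerboard is
\[
\theta_{ij}=\xi_j\ \text{ for }i\le t/2,\qquad \theta_{ij}=-\xi_j\ \text{ for }i>t/2 .
\]
The exponent for the chain in part (ii) below is the one found in \cite{cg,zhang} for total variation with a single parameter. We include a proof that allows arbitrary $\gamma_t$, $\gamma_g$ and $\gamma_1$.

\begin{theorem}\label{thm:sep}
For the checkerboard and all $\gamma_t,\gamma_g,\gamma_1\ge0$, the following hold with an absolute constant $c>0$.
\begin{enumerate}
\item[(i)] If $\gamma_t\gamma_g=0$, then $\cR^2\ge c\sigma^2t$ for all $p,q\in\{1,2\}$.
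\item[(ii)] If $p=q=1$, then $\cR^2\ge c\sigma^2\sqrt t$ on the chain and $\cR^2\ge c\sigma^2t$ on the grid.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\gamma_g=0$, use the matrix \eqref{eq:h} with $M=1$. It is constant in time and has mean zero, so $\E R'(\theta;h)=0$. Then \eqref{eq:test} gives $\cR\ge\sigma\sqrt{2s/\pi}$. If $\gamma_t=0$, exchange rows and columns.

(ii) Taking $h=-\theta$ in \eqref{eq:test} gives $\cR\ge R(\theta)/\|\theta\|\ge2\gamma_g|J_g|$. Next let $i_0=t/2$, and divide $[s]$ into $M$ sets. For $j$ in the set $I$, put $v_j=|I|^{-1/2}$ if $\sum_{j'\in I}\xi_{j'}\Xi_{i_0j'}<0$, and $v_j=0$ otherwise. Let $h_{i_0j}=-\xi_jv_j$, and let the other rows of $h$ vanish. Then $\|h\|\le\sqrt M$ and $\E\langle\Xi,h\rangle=\sigma M/\sqrt{2\pi}$.

In column $j$, the temporal differences at $i_0-1$ and $i_0$ contribute $v_j$ and $-v_j$ to $V_t'(\theta;h)$, so $V_t'(\theta;h)=0$. The $\ell_1$ term and the edges in $J_g$ contribute nonpositive amounts to $R'(\theta;h)$. Hence $R'(\theta;h)\le\gamma_gT$ for any upper bound $T$ on $\sum_{(j,j')\in\cE}|v_j-v_{j'}|$. By \eqref{eq:test},
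\[
\frac{\sigma M}{\sqrt{2\pi}}\le\cR\Big(\sqrt M+\frac T{2|J_g|}\Big).
\]
On the chain, take $M=\lceil\sqrt s\,\rceil$ intervals of length at least $s/(2M)$. Then $|J_g|=1$, and we can take $T=M\sqrt{2M/s}\le C\sqrt M$. On the grid, take $M=s$ singletons, for which $|J_g|=\sqrt s$ and $T=2s$. In both cases $\cR\ge c\sigma\sqrt M$.
\end{proof}

This proves the last two rows of Table~\ref{tab:sep}. For the first row, Proposition~\ref{prop:grid} gives $K=O(1)$, with $L=O(1)$ on the chain and $L=O(\sqrt t)$ on the grid. Use the tuning of Corollary~\ref{cor:rate} with $\delta=1/2$. The inequality \eqref{eq:conebar} involves only $\Xi$ and holds with probability at least $1/2$. Gaussian concentration then gives $\cR^2\le C\sigma^2KL\log^5t$. On the grid, Remark~\ref{rem:match} gives $\kappa_t\ge2/\sqrt t$ and $\kappa_g\ge2$, so $\cR^2\ge c\sigma^2\sqrt t$ by Theorem~\ref{thm:lower}.

\section{Conclusion}
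\label{sec:conc}

We have extended the consistency theorem of Lin, Zeng and Zhang to problems with far more coefficients than observations. Up to logarithms, the error of MultiGGFL and the sample size it needs are bounded in terms of the product of a temporal and a spatial complexity. The limiting objective from fixed dimension continues to describe the estimator under explicit growth conditions. On the checkerboard, removing either fused penalty, or replacing both by their entrywise versions, costs a power of the dimension. This gives a theoretical reason for the choice $p=q=2$.

Some questions are not settled here. The factor $\ell^5$ is probably not optimal, and the tuning in Corollary~\ref{cor:rate} uses $\sigma$ and the ratio $K/L$. On graphs other than a chain, our upper and lower bounds need not match when $K/t\gg L/s$. The analysis tolerates the $\ell_1$ and cross-task penalties but draws no benefit from them. Finally, we assume a covariance operator with bounded condition number, and the Gaussian form of the high-dimensional limit is proved only for Gaussian predictors.

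\end{document}
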